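# Log-Concave Polynomials and Their Complements: Localization and Mixing Times in Terms of the Corank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a distribution on $k$-subsets of $[n]$ with a log-concave generating polynomial, and let $r=n-k$. For matroids and strongly Rayleigh distributions, duality allows sampling with $O(r\log r)$ exchanges. Log-concavity is not preserved by taking complements, and we determine what replaces duality. The best relaxation time of a reversible walk that exchanges one element at a time is $\Theta(\min\{k,r^2\})$ in the worst case. The bound $O(r^2)$ is attained by a down-up walk weighted by marginals. The up-down walk, which needs no marginals, mixes in $O(r^3\log r)$ steps from every start, with no dependence on $n$, and can require $\Omega(r^2)$ steps.

The main tool for the up-down walk is a localization theorem for arbitrary distributions on $d$-subsets. Up to a factor of two, the spectral gap and entropy contraction of the down-up walk are no worse than under some external field supported on $O(d^2)$ elements. Consequently, polynomial mixing under all external fields implies mixing in $\mathrm{poly}(d)$ steps from every start. The size $d^2$ is optimal up to a logarithmic factor.

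## 1 Introduction

A density $\mu:\binom{[n]}{k}\to\mathbb R_{\ge0}$ has generating polynomial
$$g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i .$$
We call $\mu$ *log-concave* if $\log g_\mu$ is concave on the positive orthant. Its *rank* is $k$ and its *corank* is $r=n-k$; we assume both are positive. Examples include uniform distributions on matroid bases and strongly Rayleigh distributions [ALOV19, BH20].

The *down-up walk* drops a uniformly random element of the current set and then adds an element, with probability proportional to the weight of the resulting set. For log-concave $\mu$ its spectral gap is at least $1/k$ [ALOV19], and it contracts relative entropy at the same rate [CGM21]. Anari, Liu, Oveis Gharan, Vinzant and Vuong [ALOVV21] proved that it mixes in $O(k\log k)$ steps from every start, whatever the value of $n$.

Their algorithms for spanning trees and forests run this walk on the complements of the sets. In terms of the original sets, that is the *up-down walk*:

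> Add a uniformly random $j\notin S$. Then remove $i\in S+j$ with probability proportional to $\mu(S+j-i)$.

If the complement distribution is also log-concave, the up-down walk mixes in $O(r\log r)$ steps. This holds for matroids and strongly Rayleigh distributions, and [ALOVV21] prove it for the distribution they use to sample forests. They also remark that log-concavity of the complement fails in general. Later results about complements take it as a hypothesis [see, e.g., Erc26]. We ask what is true without it:

*How many exchanges does it take to sample from a log-concave distribution of corank $r$? Is the number bounded in terms of $r$ alone?*

The answer is quadratic in $r$. By an *exchange walk* we mean a Markov chain that is reversible with respect to $\mu$ and replaces at most one element per step. Its relaxation time is the inverse of its spectral gap. We write $t_{\rm mix}(S_0,\epsilon)$ for the time needed to get within total variation distance $\epsilon\le1/4$ of $\mu$ from $S_0$.

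Given positive weights $w_1,\dots,w_n$ with sum $W$, the *weighted walk* is the following exchange walk:

> Pick $i\in[n]$ with probability $w_i/W$. If $i\in S$, drop it, and add $j\notin S-i$ with probability proportional to $w_j\,\mu(S-i+j)$.

**Theorem 1.** *Let $\mu$ be a log-concave distribution of corank $r$, and suppose $w_i\ge\max\{\mathbb P_\mu[i\notin S],1/n\}$ for all $i$. The weighted walk has relaxation time at most $8rW$, and for every $S_0$ in the support,*
$$t_{\rm mix}(S_0,\epsilon)=O\Big(rW\log n\cdot\log\frac{\log(2/\mu(S_0))}{\epsilon}\Big).$$

The choice $w_i=\mathbb P_\mu[i\notin S]+1/n$ gives $W=r+1$, and constant-factor overestimates give $W=O(r)$. A step evaluates $\mu$ on at most $r+1$ sets. So, given such weights and a start of probability at least $2^{-\mathrm{poly}(n)}$, a sample costs $r^3\,\mathrm{polylog}(n/\epsilon)$ evaluations.

No exchange walk does better in the worst case.

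**Theorem 2.** *Let $k,r\ge1$ and $s=\min\{r,\lfloor\sqrt k\rfloor\}$. There is a log-concave distribution of rank $k$ and corank $r$ for which every exchange walk has relaxation time at least $s^2/17$, and the up-down walk has relaxation time at least $rs/17$.*

Together with the gap $1/k$ of the down-up walk, these theorems show that the optimal worst-case relaxation time is
$$\Theta\big(\min\{k,\,(n-k)^2\}\big).$$
For matroids it is at most $\min\{k,n-k\}$. Lower bounds of the same order hold for mixing times, since $\max_{S_0}t_{\rm mix}(S_0,1/4)\ge(t_{\rm rel}-1)\log2$ [LP17]. In particular, when $k=r$ the up-down walk can need $\Omega(n^{3/2})$ steps on a distribution for which the down-up walk needs $O(n\log n)$.

Our next result shows that the dependence on $n$ disappears even when the marginals are unknown.

**Theorem 3.** *For every log-concave $\mu$ and every $S_0$ in its support, the up-down walk satisfies*
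$$t_{\rm mix}(S_0,\epsilon)=O\big(r\min\{k,r^2\}\log(r/\epsilon)\big).$$

For this particular walk our bounds do not match: the worst case lies between $r^2$ and $r^3\log r$. We conjecture that the lower bound is correct up to logarithmic factors.

Because $n$ is absent, Theorem 3 extends beyond multiaffine polynomials. Following Ross, Süss and Wannerer [RSW23], a homogeneous polynomial $\sum_\gamma c_\gamma x^\gamma$ is *dually Lorentzian* if $\sum_\gamma c_\gamma x^{\kappa-\gamma}/(\kappa-\gamma)!$ is Lorentzian for some, equivalently every, upper bound $\kappa$ on its exponents. Schur and Schubert polynomials are examples [HMMS22]. So is the sum of the monomials indexed by the integer bases of a polymatroid [BH20, Theorem 3.10].

**Corollary 4.** *Let $\sum_\gamma c_\gamma x^\gamma$ be dually Lorentzian of degree $r$. Consider the walk on its monomials that deletes a uniformly random one of the $r$ factors, leaving $x^\eta$, and then multiplies by $x_j$ with probability proportional to $(\eta_j+1)c_{\eta+e_j}$. From every start, it is $\epsilon$-close to the law proportional to $c_\gamma$ after $O(r^3\log(r/\epsilon))$ steps.*

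Theorem 3 follows from a statement that does not involve log-concavity. Let $\nu$ be any density on $\binom{[n]}{d}$. An *external field* $\lambda\in\mathbb R^n_{\ge0}$ produces the density $(\lambda*\nu)(X)=\nu(X)\prod_{i\in X}\lambda_i$. Write the relaxation time of the down-up walk for $\nu$ as $d\,C_{\rm Var}(\nu)$. Write the factor by which dropping a random element contracts relative entropy as $1-1/(d\,C_{\rm Ent}(\nu))$.

**Theorem 5.** *Let $\nu$ be any density on $\binom{[n]}{d}$, let $\Phi\in\{\mathrm{Var},\mathrm{Ent}\}$, and let $K\ge1$. Suppose that $C_\Phi(\lambda*\nu)\le K$ for every $\lambda$ with at most $520d^2$ nonzero entries. Then $C_\Phi(\nu)\le2K$. Moreover, from every start in the support, the down-up walk for $\nu$ has mixing time*
$$O\big(Kd\log(Kd/\epsilon)\big)\ \text{ if }\Phi=\mathrm{Ent},\qquad O\big(Kd^3\log(Kd/\epsilon)\big)\ \text{ if }\Phi=\mathrm{Var}.$$

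Thus, in any family of distributions closed under external fields and restrictions, a relaxation time polynomial in $n$ improves automatically to a mixing time polynomial in $d$. Log-concave distributions have $K=1$, where the bound agrees with that of [ALOVV21]. Proposition 17 shows that $520d^2$ cannot be replaced by $o(d^2/\log d)$ for $\Phi=\mathrm{Var}$.

### 1.1 Techniques

For Theorem 1 we hide the complement $X=[n]\setminus S$ in a pool of about $4rW$ independent random elements. This is the intermediate sampling scheme of Anari and Dereziński [AD20], developed further in [ADVY22]. Anari, Liu and Vuong [ALV22] obtained bounds nearly linear in $r$ from it for strongly Rayleigh distributions. Those analyses need the law of $X$ to be log-concave, or at least entropically independent, and here its elements can be positively correlated. We show that the correlations are no stronger than those of a geometric random variable, which suffices for a pool of quadratic size. Given the pool, the *discarded* elements do have a log-concave law, and this converts a pool step into single exchanges.

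For Theorem 5 we remove elements one at a time. We choose two elements, delete a random one, and double the weight of the other. The pair is chosen according to the test function, so that only an $O(d^2/n^2)$ fraction of its variance or entropy is lost. These losses are summable down to $n=O(d^2)$. Adapting a decomposition to the test function is the idea behind the localization lemma of Lovász and Simonovits [LS93]. Conservation of variance and entropy along random changes of field is the framework of Chen and Eldan [CE22].

To handle arbitrary starts, we derive approximate exchange from the spectral gap, using an idea of Anari and Vuong [AV22]. We then apply the warm start argument of [ALOVV21].

The lower bounds come from a two-color Pólya urn, whose complement is log-concave.

### 1.2 Structure of the Paper

Section 2 collects background and two facts about complements. Section 3 proves Theorem 1, and Section 4 proves Theorem 5. Section 5 deduces Theorem 3 and Corollary 4. Section 6 contains the lower bounds. Sections 3 and 4 can be read independently.

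## 2 Preliminaries

We write $z^X=\prod_{i\in X}z_i$, and $\mathbf 1_X$ for the indicator vector of $X$. Vectors are divided coordinatewise. The total mass of a density $\nu$ is $|\nu|$. Logarithms are natural.

### 2.1 Log-Concave Polynomials

A multiaffine homogeneous polynomial with nonnegative coefficients is log-concave if and only if it is Lorentzian [BH20, ALOVV21]. We use the following facts.

**Proposition 6** ([BH20]; see also [RSW23, Section 3]).

1. *Lorentzian polynomials are closed under products, partial derivatives, nonnegative linear substitutions, and taking the multiaffine part.*
2. *They are closed under polarization. For a variable $x$ of degree at most $M$, this replaces $x^a$ by $e_a(x_1,\dots,x_M)/\binom Ma$, where $e_a$ is the elementary symmetric polynomial.*
3. *For $b_a\ge0$, the polynomial $\sum_a b_ax^ay^{k-a}$ is Lorentzian if and only if the sequence $b_a/\binom ka$ is log-concave with no internal zeros.*

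### 2.2 Complements

Call a density $\nu$ on $\binom{[n]}{r}$ *dually log-concave* if $S\mapsto\nu([n]\setminus S)$ is log-concave. The next lemma is a special case of [RSW23, Theorem 5.12].

**Lemma 7.** *Let $\nu$ be dually log-concave, let $\pi:E\to[n]$ be any map from a finite set, and let $\lambda\in\mathbb R^E_{>0}$. For $X\in\binom Er$, put $\nu'(X)=\nu(\pi(X))\lambda^X$ if $\pi$ is injective on $X$, and $\nu'(X)=0$ otherwise. Then $\nu'$ is zero or dually log-concave.*

*Proof.* Let $g=g_0+z_ig_1$ be the generating polynomial of the complement of $\nu$, where $g_0,g_1$ do not involve $z_i$. Deleting $i$ from the ground set replaces $g$ by $\partial_ig$. Adding a copy $i'$ of $i$ replaces it by $(z_i+z_{i'})g_0+z_iz_{i'}g_1$, which is the multiaffine part of $(z_i+z_{i'})g$. Applying $\lambda$ replaces it by a multiple of $g(z/\lambda)$. Each operation is covered by Proposition 6. ∎

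**Lemma 8.** *Let $\nu$ be a dually log-concave distribution with marginals $q_i=\mathbb P_\nu[i\in X]$, and let $y\in\mathbb R^n_{\ge0}$. The coefficient of $s^p$ in $g_\nu(\mathbf 1+sy)$ is at most $\langle q,y\rangle^p$. In particular, if $\langle q,y\rangle<1$, then*
$$g_\nu(\mathbf 1+y)\le\frac1{1-\langle q,y\rangle}.$$

*Proof.* Add a copy of weight $y_i$ of each element $i$ with $y_i>0$. The coefficient $b_p$ of $s^p$ is the total weight of the sets that use exactly $p$ new copies. By Lemma 7 the complement of this density is log-concave. In its generating polynomial, identify all old variables, and separately all new ones. Proposition 6 shows that $(b_p)$ is log-concave with no internal zeros. Since $b_0=1$ and $b_1=\langle q,y\rangle$, we get $b_p\le b_1^p$. ∎

### 2.3 Variance, Entropy, and the Down-Up Walk

Let $B(x,c)=(x-c)^2$ when $\Phi=\mathrm{Var}$, and $B(x,c)=x\log(x/c)-x+c$ when $\Phi=\mathrm{Ent}$. In both cases $B\ge0$ and $B(x,1)\le(x-1)^2$. For a density $\nu$, not necessarily normalized, and a function $f\ge0$, define
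$$\Phi_\nu(f)=\inf_{c>0}\sum_X\nu(X)B(f(X),c).$$
If $\bar f$ is the mean of $f$ under $\nu/|\nu|$, then
$$\sum_X\nu(X)B(f(X),c)=\Phi_\nu(f)+|\nu|B(\bar f,c).\tag{1}$$
So for distributions $\Phi_\nu$ is the usual variance or entropy. As an infimum of nonnegative linear functions of $\nu$, it is homogeneous, monotone, and superadditive in $\nu$.

For $\nu$ on $\binom{[n]}d$, let $\nu_R$ be its restriction to the supersets of $R$, and put
$$\mathcal E_\nu(f)=\sum_{|R|=d-1}\Phi_{\nu_R}(f).$$
This is also homogeneous, monotone, and superadditive in $\nu$. Let $C_\Phi(\nu)$ be the least $C\in[0,\infty]$ such that $\Phi_\nu(f)\le C\,\mathcal E_\nu(f)$ for all $f$.

By the chain rule, $\mathcal E_\nu(f)/d$ is the variance or entropy lost by dropping a random element. So these are the constants of Theorem 5. Taking $f=1+\delta h$ with $\delta\to0$ gives $C_{\rm Var}\le C_{\rm Ent}$.

**Lemma 9** ([CGM21, Lemma 11]). *If $\nu$ is log-concave, then $C_{\rm Ent}(\nu)\le1$.*

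## 3 Mixing Time of the Weighted Walk

In this section $\nu$ is the law of $X=[n]\setminus S$, so its marginals satisfy $q_i\le w_i$. Let $Y_m$ be the multiset consisting of $X$ and $m$ independent draws from the distribution $w/W$. Define
$$\mathcal L_m(f)=\mathbb E\big[\Phi_{\mathrm{law}(X\mid Y_m)}(f)\big].$$
One step of the weighted walk forms $Y_1$ and resamples $X$ given $Y_1$.

We also use a pool of random size. Let $u=4rw$, let $\xi_i\sim\mathrm{Poisson}(u_i)$ be independent of each other and of $X$, and let $Y=\mathbf 1_X+\xi$. Define $\mathcal L(f)$ as above with $Y$ in place of $Y_m$. The number of draws is determined by $Y$ and has mean $4rW$.

**Lemma 10.** *For both choices of $\Phi$ we have $\mathcal L_m(f)\le m\,\mathcal L_1(f)$. Hence $\mathcal L(f)\le4rW\mathcal L_1(f)$.*

**Lemma 11.** *For $\Phi=\mathrm{Var}$ we have $\mathrm{Var}_\nu(f)\le2\mathcal L(f)$. For $\Phi=\mathrm{Ent}$ we have $\mathrm{Ent}_\nu(f)\le O(\log n)\,\mathcal L(f)$.*

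*Proof of Theorem 1 assuming Lemmas 10 and 11.* For $\Phi=\mathrm{Var}$, the quantity $\mathcal L_1$ is the Dirichlet form of the weighted walk. So its relaxation time is at most $8rW$.

For $\Phi=\mathrm{Ent}$, let $f$ be the density of the current law with respect to $\nu$. By the chain rule and data processing, the relative entropy after one step is at most $\mathrm{Ent}_\nu(f)-\mathcal L_1(f)$. Each step therefore contracts relative entropy by a factor $1-\Omega(1/(rW\log n))$. The initial relative entropy is $\log(1/\mu(S_0))$, and Pinsker's inequality finishes the proof. ∎

*Proof of Lemma 10.* List the elements of $Y_m$ in uniformly random order as $\pi(1),\dots,\pi(r+m)$. The order gives no further information about $X$. Let $J$ be the set of positions of the $m$ draws. Given $\pi$, the probability of $J$ is proportional to
$$\nu(\pi(J^c))\prod_{p\notin J}\frac1{w_{\pi(p)}},$$
read as zero if $\pi$ is not injective on $J^c$. By Lemma 7, this law of $J$ is log-concave of rank $m$.

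Let $p$ be a uniformly random element of $J$. Lemma 9 gives
$$\Phi_{\mathrm{law}(X\mid\pi)}(f)\le m\,\mathbb E\big[\Phi_{\mathrm{law}(X\mid\pi,\,J-p)}(f)\ \big|\ \pi\big].$$
The pair $(\pi,J-p)$ consists of a shuffled list of $X$ and one draw, together with the values and positions of $m-1$ independent draws. So the expectation of the right side is $m\mathcal L_1(f)$. ∎

*Proof of Lemma 11.* Poisson variables satisfy
$$\mathbb E\big[(\xi/u)^TF(\xi)\big]=\mathbb E\big[F(\xi+\mathbf 1_T)\big]\tag{2}$$
for every set $T$ and every $F\ge0$. It follows that
$$\mathbb P[X=T\mid Y]=\frac{\nu(T)(Y/u)^T}{g_\nu(Y/u)}.$$
By independence, every multiaffine $g$ and fixed vector $v$ satisfy $\mathbb E\,g((\xi+v)/u)=g(\mathbf 1+v/u)$. Also $\langle q,\mathbf 1_T/u\rangle\le1/4$ whenever $|T|=r$.

*Variance.* Let $X'$ be a fresh sample from the law of $X$ given $Y$. For $T,T'$ in the support, the inequality $Y\ge\xi$, identity (2), Jensen's inequality and Lemma 8 give
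$$\frac{\mathbb P[X'=T'\mid X=T]}{\nu(T')}\ge\mathbb E\,\frac{(\xi/u)^{T'}}{g_\nu\big(\frac{\xi+\mathbf 1_T}u\big)}=\mathbb E\,\frac1{g_\nu\big(\frac{\xi+\mathbf 1_T+\mathbf 1_{T'}}u\big)}\ge\frac1{g_\nu\big(\mathbf 1+\frac{\mathbf 1_T+\mathbf 1_{T'}}u\big)}\ge\frac12 .$$
Hence $\mathcal L(f)=\frac12\mathbb E(f(X)-f(X'))^2\ge\frac12\mathrm{Var}_\nu(f)$.

*Entropy.* Normalize so that $\mathbb E_\nu f=1$, and write $\mathcal L=\mathcal L(f)$. Under every distribution, $\mathrm{Var}(\sqrt f)\le\mathrm{Ent}(f)$ by Jensen's inequality. Applying the variance bound to $\sqrt f$, we obtain
$$\mathbb E(\sqrt f-1)^2\le2\,\mathrm{Var}_\nu(\sqrt f)\le4\mathcal L.$$
For $x\le4$ we have $B(x,1)\le9(\sqrt x-1)^2$. For $x>4$ we have $x\le4(\sqrt x-1)^2$ and $B(x,1)\le x\log x$. Therefore
$$\mathbb E[f;\,f>4]\le16\mathcal L,\qquad \mathrm{Ent}_\nu(f)\le36\mathcal L+\mathbb E[f\log f;\,f>4].\tag{3}$$
To bound the last term, we estimate the numerator and denominator of the conditional mean
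$$\bar f(Y)=g_{f\nu}(Y/u)\,/\,g_\nu(Y/u).$$

For the numerator, define
$$A_pf(T)=\sum_{T'}\nu(T')f(T')\,e_p\big((1/u_i)_{i\in T\cap T'}\big),$$
so that $\mathbb E[g_{f\nu}(Y/u)\mid X]=\sum_{p\ge0}A_pf(X)$. Each $A_p$ is self-adjoint in $L^2(\nu)$ and has a nonnegative kernel. Lemma 8 gives $A_p1\le4^{-p}$. Since $1/u_i\le n/(4r)$, we also have $A_pf\le(n/4)^p$.

Put $h=\sum_p2^pA_pf$. From $f\le4+f\mathbf 1_{f>4}$ and self-adjointness we get
$$\mathbb E[h;\,f>4]\le8\,\mathbb P[f>4]+2\,\mathbb E[f;\,f>4]\le64\mathcal L.\tag{4}$$
At a point where $f>4$, split the sum over $p$ at $p_0=\log f/(2\log n)$. Since $n^{p_0}=fn^{-p_0}\le2^{-p_0}f$,
$$\sum_pA_pf\le2n^{p_0}+2^{-p_0}h\le2^{-p_0}(2f+h).\tag{5}$$

For the denominator, let $G$ be the event $g_\nu(\xi/u)\ge1/2$, which is independent of $X$. The variable $g_\nu(\xi/u)$ has mean $1$. By (2) and Lemma 8, its second moment is $\sum_T\nu(T)g_\nu(\mathbf 1+\mathbf 1_T/u)\le4/3$. The Paley–Zygmund inequality gives $\mathbb P[G]\ge3/16$.

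On $G$ we have $g_\nu(Y/u)\ge1/2$. So by (5), whenever $f(X)>4$,
$$\mathbb E[\bar f(Y)\mid X,G]\le11\cdot2^{-p_0}\big(2f(X)+h(X)\big).$$
Now $\mathcal L=\mathbb E\,B(f(X),\bar f(Y))$ and $B\ge0$, so we may restrict this expectation to $G\cap\{f(X)>4\}$. Using $B(x,c)\ge x\log(x/c)-x$, Jensen's inequality, and $\log(1+x)\le x$, we find
$$\tfrac{16}3\mathcal L\ge\mathbb E\Big[f\cdot\Big(p_0\log2-1-\log22-\frac h{2f}\Big);\,f>4\Big].$$
With (3) and (4), this yields
$$\frac{\log2}{2\log n}\,\mathbb E[f\log f;\,f>4]\le150\,\mathcal L.$$
Substituting in (3) completes the proof. ∎

## 4 Localization to Small Ground Sets

In this section $\nu$ is an arbitrary density on $\binom{[n]}d$. The main step removes one element at a small cost.

**Lemma 12.** *Let $n>520d^2$. If $C_\Phi(\lambda*\nu)\le C$ for every $\lambda$ with a zero entry, then $C_\Phi(\nu)\le C/(1-260d^2/n^2)$.*

Following [ALOVV21], we say that $\nu$ has the *$\alpha$-exchange property*, where $\alpha\ge1$, if for all $S,T$ and $i\in S\setminus T$ there is $j\in T\setminus S$ with
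$$\nu(S)\nu(T)\le\alpha\,\nu(S-i+j)\,\nu(T+i-j).$$

**Lemma 13.** *Let $K\ge1$. If $C_{\rm Var}(\lambda*\nu)\le K$ for every $\lambda$ with at most $2d$ nonzero entries, then $\nu$ has the $(3Kd^2)^{2d}$-exchange property.*

View the down-up walk $(X_t)$ as updating a uniformly random one of $d$ slots at each step. Let $\tau$ be the first time by which every slot has been updated. The next lemma is the warm start argument of [ALOVV21], stated for general $\alpha$.

**Lemma 14.** *If the distribution $\nu$ has the $\alpha$-exchange property, then from every start in its support, $\mathbb P[X_t=X\mid\tau\le t]\le d!\,\alpha^d\,\nu(X)$ for all $X$ and $t\ge d$.*

*Proof of Theorem 5 assuming Lemmas 12–14.* An element with field zero can be removed from the ground set without changing $C_\Phi$, and external fields compose. So Lemma 12 can be applied repeatedly until $N=520d^2$ elements remain. Since
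$$\prod_{m>N}\Big(1-\frac{260d^2}{m^2}\Big)\ge1-\frac{260d^2}N=\frac12,$$
we get $C_\Phi(\nu)\le2K$.

Because $C_{\rm Var}\le C_{\rm Ent}$, Lemma 13 applies for both choices of $\Phi$. At time $t=\lceil d\log(2d/\epsilon)\rceil$ we have $\mathbb P[\tau>t]\le\epsilon/2$. By Lemma 14, the law of $X_t$ is then within $\epsilon/2$ of a law whose density with respect to the stationary distribution is at most $e^D$, where $D=O(d^2\log(2Kd))$.

This law has relative entropy at most $D$ and $\chi^2$-divergence at most $e^D$. Each further step contracts the divergence corresponding to $\Phi$ by a factor of at most $1-1/(2Kd)$. So $O(Kd\log(D/\epsilon))$ further steps suffice for $\Phi=\mathrm{Ent}$, and $O(Kd(D+\log(1/\epsilon)))$ suffice for $\Phi=\mathrm{Var}$. ∎

*Proof of Lemma 12.* Fix $f$ with $\Phi_\nu(f)>0$. By scaling, assume $|\nu|=1$ and $\mathbb E_\nu f=1$, and let $H=\Phi_\nu(f)$. Put
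$$\delta_i=\sum_{X\ni i}\nu(X)\,|f(X)-1|.$$
By Pinsker's inequality or Cauchy–Schwarz, $\sum_i\delta_i=d\,\mathbb E|f-1|\le d\sqrt{2H}$.

Call $i$ *good* if $\delta_i\le4d\sqrt{2H}/n$ and $\mathbb P_\nu[i\in X]\le1/2$. At most $n/4$ elements fail the first condition, and at most $2d\le n/4$ fail the second. So there are $m\ge n/2$ good elements. Each set $X$ contains at most $\binom d2$ of the $\binom m2$ good pairs. Hence some good pair $\{i,j\}$ satisfies
$$\sum_{X\supseteq\{i,j\}}\nu(X)B(f(X),1)\le\frac{d(d-1)}{m(m-1)}H\le\frac{4d^2}{n^2}H.\tag{6}$$

Let $\nu_1$ be obtained from $\nu$ by the field $\lambda_i=0$, $\lambda_j=2$, with all other entries equal to $1$. Define $\nu_2$ with the roles of $i$ and $j$ swapped. Then $(\nu_1+\nu_2)/2$ vanishes on sets containing both $i$ and $j$, and equals $\nu$ on all other sets. Superadditivity and monotonicity give
$$\tfrac12\big(\mathcal E_{\nu_1}(f)+\mathcal E_{\nu_2}(f)\big)\le\mathcal E_\nu(f).\tag{7}$$

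Let $c_1$ be the mean of $f$ under $\nu_1/|\nu_1|$. We have $|\nu_1|\ge1/2$ and
$$|\nu_1|\,|c_1-1|=\Big|\sum_X(\nu_1-\nu)(X)\,(f(X)-1)\Big|\le\delta_i+\delta_j\le\frac{8d\sqrt{2H}}n .$$
Thus $|\nu_1|B(c_1,1)\le|\nu_1|(c_1-1)^2\le256d^2H/n^2$. The same holds for $\nu_2$. Applying (1) with $c=1$ and then (6), we get
$$\tfrac12\big(\Phi_{\nu_1}(f)+\Phi_{\nu_2}(f)\big)\ge\Big(1-\frac{260d^2}{n^2}\Big)H.$$
By the hypothesis and (7), the left side is at most $C\,\mathcal E_\nu(f)$. ∎

*Proof of Lemma 13.* Put $\beta=3Kd^2$. Let $S\ne T$ be in the support, and let $I=S\setminus T$, $J=T\setminus S$ and $m=|I|$. For $i\in I$ and $j\in J$, write $M_{ij}=\nu(S-i+j)/\nu(S)$. We first show that
$$\frac{\nu(T)}{\nu(S)}\le\beta^m\max_\sigma\prod_{i\in I}M_{i\sigma(i)},\tag{8}$$
where $\sigma$ ranges over the bijections from $I$ to $J$.

Take positive numbers $x_i,y_j$ with $M_{ij}\le x_iy_j$. Apply the field that equals $\beta x_i$ on $I$, $1/y_j$ on $J$, a large number $L$ on $S\cap T$, and $0$ elsewhere. Rescale so that $S$ has weight $1$, and let $f$ be the indicator of the single state $S$.

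For $\Phi=\mathrm{Var}$, the quantity $\mathcal E(f)$ is at most the total weight of the sets one exchange away from $S$. As $L\to\infty$, this weight tends to a limit of at most $d^2/\beta=1/(3K)$. If $T$ had weight at least $1$, then $\mathrm{Var}(f)\ge1/2$, contradicting $C_{\rm Var}\le K$. So
$$\nu(T)/\nu(S)\le\beta^m\prod_ix_i\prod_jy_j .$$
By linear programming duality for the assignment problem, applied to $\log(M_{ij}+\delta)$ with $\delta\to0$, the infimum of $\prod x_i\prod y_j$ is $\max_\sigma\prod M_{i\sigma(i)}$. This proves (8).

We now prove exchange with constant $\beta^{2(m-1)}$ by the induction on $m$ used in [ALOVV21]. The case $m=1$ is trivial. For $m\ge2$, fix $i\in I$ and another element $i'\in I$. By (8), some $j'\in J$ has $\nu(S-i'+j')>0$. Among these, choose $j'$ to maximize $\nu(S-i'+j')\nu(T+i-j')$, and let $S'=S-i'+j'$.

By induction there is $j\in J-j'$ with
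$$\nu(S')\nu(T)\le\beta^{2(m-2)}\,\nu(S'-i+j)\,\nu(T+i-j).$$
In particular $S'-i+j$ is in the support. Multiply by $\nu(S)$, and apply (8) to $S$ and $S'-i+j$, which differ by two exchanges:
$$\nu(S)\nu(T)\nu(S')\le\beta^{2(m-1)}\,\nu(T+i-j)\max\big\{\nu(S-i+j)\nu(S'),\ \nu(S-i+j')\nu(S-i'+j)\big\}.$$
If the first term attains the maximum, divide by $\nu(S')$ to see that $j$ works. Otherwise, the choice of $j'$ gives $\nu(S-i'+j)\nu(T+i-j)\le\nu(S')\nu(T+i-j')$, and $j'$ works. ∎

*Proof of Lemma 14.* Condition on the sequence of updated slots, and number the slots in the order of their last updates. Fix an ordering $x_1,\dots,x_d$ of $X$. Suppose the first $l-1$ slots received the elements of $F=\{x_1,\dots,x_{l-1}\}$ at their last updates. The set $R$ retained at the last update of slot $l$ then contains $F$. We claim that $x_l$ is chosen with probability at most $\alpha\,\mathbb P_{T\sim\nu}[x_l\in T\mid F\subseteq T]$.

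We may assume $x_l\notin R$. The claim then reads
$$\nu(R+x_l)\sum_{T\supseteq F}\nu(T)\le\alpha\sum_{e\notin R}\nu(R+e)\sum_{T'\supseteq F+x_l}\nu(T').$$
If $x_l\in T$, match the term $T$ on the left with $(e,T')=(x_l,T)$. Otherwise, apply the exchange property to $R+x_l$, $T$ and $x_l$ to obtain $e\in T\setminus R$, and match $T$ with $(e,T+x_l-e)$. This matching is injective, which proves the claim. Multiplying over $l$ and summing over the $d!$ orderings proves the lemma. ∎

## 5 The Up-Down Walk

By Theorem 5, it is enough to prove a bound that depends on the size of the ground set.

**Lemma 15.** *If $\nu$ is a dually log-concave density on $\binom{[N]}r$, then $C_{\rm Ent}(\nu)\le N-r$.*

*Proof.* Let $\mu$ be the complement of $\nu$, of rank $k=N-r$. We may assume $k\ge1$. For sets $S,S'$ that differ by one exchange, let $\mu_{S,S'}$ be the restriction of $\mu$ to these two sets.

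For $|R|=k-1$, the density $\mu_R$ chooses one of the $r+1$ elements outside $R$. Its complement within those elements has generating polynomial $\sum_i\mu(R+i)\prod_{l\ne i}z_l$. This is a limit of rescalings of $e_r$, so it is log-concave. Applying Lemma 9 first to $\mu$ and then to these complements gives
$$\mathrm{Ent}_\mu(f)\le\sum_R\mathrm{Ent}_{\mu_R}(f)\le\sum_{\{S,S'\}}\mathrm{Ent}_{\mu_{S,S'}}(f).$$

Group the pairs by their union $U$, and let $\mu^U$ be the restriction of $\mu$ to the $k$-subsets of $U$. Each such subset lies in $k$ pairs with union $U$. By superadditivity, the last sum is at most $k\sum_U\mathrm{Ent}_{\mu^U}(f)$. After passing to complements, this is $k\,\mathcal E_\nu(f)$. ∎

*Proof of Theorem 3.* The up-down walk for $\mu$ is the down-up walk for its complement $\nu$, with $d=r$. Suppose $\lambda$ has $N\le\min\{n,520r^2\}$ nonzero entries. By Lemma 7, $\lambda*\nu$ is zero or dually log-concave on those entries. By Lemma 15, the hypothesis of Theorem 5 holds with $\Phi=\mathrm{Ent}$ and $K=\min\{k,520r^2\}$. ∎

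**Remark 16.** By Lemmas 13–15, $O(r\log(r/\epsilon))$ up-down steps bring any start within $\epsilon/2$ of a law of relative entropy $O(r^2\log(2r))$. We can then switch to the weighted walk with $W=O(r)$. By the entropy contraction proved in Section 3, this samples from any start using $O(r^2\log n\log(r/\epsilon))$ exchanges in total.

*Proof of Corollary 4.* Take $\kappa=(M,\dots,M)$ with $M\ge r$, and polarize $\sum_\gamma c_\gamma x^{\kappa-\gamma}/(\kappa-\gamma)!$. This gives a log-concave density of corank $r$. A set that misses $\gamma_j$ copies of each variable $x_j$ has weight proportional to $c_\gamma\,\gamma!$.

The up-down walk projects to a Markov chain on $\gamma$. It deletes a uniformly random factor of $x^\gamma$, leaving $x^\eta$, and multiplies by $x_j$ with probability proportional to $(1-\eta_j/M)(\eta_j+1)c_{\eta+e_j}$. Its stationary law is proportional to $c_\gamma\prod_jM!/(M-\gamma_j)!$. As $M\to\infty$, the chain and the law converge to those in the statement. The bound of Theorem 3 does not depend on $M$, so it holds in the limit. ∎

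## 6 Lower Bounds

Let $E_1,E_2$ be disjoint sets of size $M\ge d$. For a $d$-subset $X$ of $E_1\cup E_2$, write $a=|X\cap E_1|$ and $b=d-a$, and define
$$\nu_{d,M}(X)=a!\,b!.$$
Up to a constant factor, the generating polynomial of its complement is the polarization of
$$\sum_{a+b=d}\frac{x^{M-a}\,y^{M-b}}{(M-a)!\,(M-b)!}.$$
By Proposition 6, $\nu_{d,M}$ is dually log-concave. The law of $a$ is proportional to $1/((M-a)!\,(M-b)!)$, and it tends to the uniform law on $\{0,\dots,d\}$ as $M\to\infty$.

*Proof of Theorem 2.* Take $d=s$ and $M=s(s+1)/2$. The complement of $\nu_{s,M}$ has rank $s^2$ and corank $s$. Add $k-s^2$ elements that belong to every set and $r-s$ elements that belong to none. The resulting distribution $\mu$ is log-concave, of rank $k$ and corank $r$.

The law of $a$ is symmetric and unimodal on $\{0,\dots,s\}$. Consecutive probabilities differ by a factor of at most $M/(M-s+1)\le1+2/s$. So any two differ by a factor of at most $(1+2/s)^{s/2}\le e$, and each is at least $1/(e(s+1))$. Comparing with the uniform law,
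$$\mathrm{Var}(a)\ge\frac{s(s+2)}{12e}\ge\frac{s^2}{34}.$$

One exchange changes $a$ by at most $1$. So the Dirichlet form of $a$ is at most $1/2$ for every exchange walk, and the relaxation time is at least $s^2/17$.

The up-down walk can move only if it adds one of the $s$ missing elements of $E_1\cup E_2$. Its Dirichlet form at $a$ is therefore at most $s/(2r)$, and its relaxation time is at least $rs/17$. ∎

Slightly stronger attraction between elements of the same color shows that the size $d^2$ in Theorem 5 is nearly optimal.

**Proposition 17.** *For every even $d\ge2$ and every $N\ge d$, there is a density $\nu$ on $d$-sets such that $C_{\rm Var}(\lambda*\nu)\le2N$ for all $\lambda$ with at most $N$ nonzero entries, while*
$$C_{\rm Var}(\nu)\ge\frac1d\,e^{d^2/(4N)}.$$

*Proof.* Let $\ell=a-d/2$ and $\nu=e^{\ell^2/N}\nu_{d,M}$, normalized. For $f=1+\mathrm{sign}(\ell)$ we have $\mathrm{Var}_\nu(f)\ge2\,\mathbb P[a=d]$. A step of the walk changes $f$ only when it starts or ends at $\ell=0$, and then by $1$. So $\mathcal E_\nu(f)\le d\,\mathbb P[\ell=0]$. As $M\to\infty$, the ratio $\mathbb P[a=d]/\mathbb P[\ell=0]$ tends to $e^{d^2/(4N)}$. This gives the lower bound for large $M$.

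Now let $\lambda$ have at most $N$ nonzero entries, with $\lambda*\nu\ne0$. For $\theta\in\mathbb R$, let $\nu_\theta$ be the distribution proportional to $e^{\theta\ell}(\lambda*\nu_{d,M})$, with normalizing constant $Z(\theta)$. It is dually log-concave on at most $N$ elements, so Lemma 15 gives $C_{\rm Var}(\nu_\theta)\le N$. Lemma 9, applied to its complement, gives $\mathrm{Var}_{\nu_\theta}(\ell)\le N/4$, since one exchange changes $\ell$ by at most $1$.

By the Gaussian integral, the normalization $\rho$ of $\lambda*\nu$ is the mixture of the $\nu_\theta$ with mixing density proportional to $e^{-N\theta^2/4}Z(\theta)$. The negative logarithm of this density has second derivative $N/2-\mathrm{Var}_{\nu_\theta}(\ell)\ge N/4$. So it satisfies a Poincaré inequality with constant $4/N$ [BL76]. For every $f$,
$$\mathrm{Var}_\theta\big(\mathbb E_{\nu_\theta}f\big)\le\frac4N\,\mathbb E_\theta\,\mathrm{Cov}_{\nu_\theta}(f,\ell)^2\le\mathbb E_\theta\,\mathrm{Var}_{\nu_\theta}(f).$$
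The law of total variance and superadditivity now give
$$\mathrm{Var}_\rho(f)\le2\,\mathbb E_\theta\mathrm{Var}_{\nu_\theta}(f)\le2N\,\mathbb E_\theta\,\mathcal E_{\nu_\theta}(f)\le2N\,\mathcal E_\rho(f).\qquad∎$$
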